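\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prg}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathbb N}
\newcommand{\Th}{\mathbb T}
\newcommand{\ma}{\mathsf a}
\newcommand{\mb}{\mathsf b}
\newcommand{\mc}{\mathsf c}
\newcommand{\mx}{\mathsf x}
\newcommand{\my}{\mathsf y}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\ntr}[1]{\overset{#1}{\nrightarrow}}
\newcommand{\rel}[1]{\llbracket #1\rrbracket}
\newcommand{\id}{\mathrm{id}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\trig}{\mathrm{trig}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\pop}{\mathrm{pop}}

\title{Which Pure SOS Rules Give\\ Symbolic Execution for Free?}
\author{Claude}
\date{Autonomous unpublished manuscript}
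\titlerunning{Which Pure SOS Rules Give Symbolic Execution for Free?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Voogd et al.\ derive correct and complete symbolic execution from a
deterministic SOS rule format, and leave open both nondeterminism and necessary
conditions. We address both for pure rules with finitely many premises, under
the well-founded semantics. Such rules allow nondeterminism, lookahead,
unguarded recursion and negative premises. We prove that a specification has a
correct and complete symbolic semantics for every choice of data, guards and
state updates if and only if, with the data erased, every negative premise in a
proof tree has only finitely many proof trees that contradict it. A second
condition characterizes finitely branching symbolic semantics in the same sense.
For a fixed specification with finitely many variables, equality, and a unique
stable model over each model of a universal theory, we also characterize when one
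finitely branching symbolic semantics works over all these models.
\end{abstract}

\section{Introduction}\label{sec:intro}
Symbolic execution runs a program on expressions instead of values, and records
in a path condition which inputs follow each run~\cite{king}. De Boer and
Bonsangue~\cite{deboer} call it \emph{correct} if every symbolic run describes
only actual runs, and \emph{complete} if every actual run is described.

Voogd, Johnsen, Kl{\o}vstad, Rot and Silva~\cite{voogd} showed that both
properties can follow from the shape of a language's rules. Their \emph{symbolic
SOS} format refines stateful SOS~\cite{ssos}. Their main theorem says that the
concrete and symbolic semantics of a specification in this format are related by
a \emph{syncrete bisimulation}. The format is deterministic, and each argument of
an operator is tested exactly once, in the current state. They name
nondeterminism as future work, and the search for necessary conditions as a
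difficult problem. This paper asks: \emph{which rule formats guarantee correct
and complete symbolic execution?}

We consider all pure rules with finitely many positive or negative premises. Here
\emph{pure} means that every meta-variable is bound before it is used. We take a
\emph{format} to be a class of specifications that constrains the programs and
labels in the rules, and leaves the data, guards and state updates to the
language designer. It turns out that there is a largest format that guarantees
correct and complete symbolic execution, and a largest one that also guarantees
finite branching. Both contain the format of~\cite{voogd}. Outside them, some
choice of data defeats \emph{every} symbolic semantics of the required kind,
however it is constructed.

\paragraph{Contributions}
For pure rules under the well-founded semantics:
(i)~we derive a symbolic semantics for every \emph{tame} specification, prove it
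syncretely bisimilar to the concrete one, and show that it is finitely branching
for \emph{finitary} specifications (Theorem~\ref{thm:suff}, which contains the
main theorem of~\cite{voogd});
(ii)~we prove that neither format can be enlarged (Theorem~\ref{thm:nec});
(iii)~we characterize finitely branching symbolic execution for a fixed
specification with finitely many variables and equality, assuming a unique stable
model over each model of a universal theory (Theorem~\ref{thm:fixed}); and
(iv)~we show that membership of finite specifications in either format is
$\Pi^0_3$-complete, and give a syntactic sufficient condition
(Propositions~\ref{prop:complexity} and~\ref{prop:syntactic}).
The construction in~(i) adapts techniques from logic programming, which we credit
in Section~\ref{sec:related}.

\section{Overview}\label{sec:overview}
We first show on a small concurrent language what can go wrong.

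\begin{example}[Concurrent While]\label{ex:while}
Take the While language of~\cite{voogd}, with steps $\to$ and termination
$\downarrow$. Add interleaving, a blocking test, and a priority operator that
falls back on its second argument when the first is stuck:
\[
\frac{(\mx,\ma)\to(\mx',\mb)}{(\mx\parallel\my,\ma)\to(\mx'\parallel\my,\mb)}
\qquad
\frac{\ma(b)}{(\mathtt{await}\ b,\ma)\downarrow\ma}
\qquad
\frac{(\mx,\ma)\nrightarrow\quad(\mx,\ma)\not\downarrow}
     {(\mx\rhd\my,\ma)\to(\my,\ma)}
\]
The other rules for $\parallel$ are as usual, and $\mx\rhd\my$ also inherits the
$\to$- and $\downarrow$-transitions of $\mx$. Atomic blocks use an auxiliary
big-step relation $\Downarrow$:
\[
\frac{(\mx,\ma)\downarrow\mb}{(\mx,\ma)\Downarrow\mb}
\qquad
\frac{(\mx,\ma)\to(\mx',\mb)\quad(\mx',\mb)\Downarrow\mc}{(\mx,\ma)\Downarrow\mc}
\qquad
\frac{(\mx,\ma)\Downarrow\mb}{(\mathtt{atomic}\ \mx,\ma)\downarrow\mb}
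\]
\end{example}

We treat $\to$, $\downarrow$ and $\Downarrow$ as three labels; the last two have a
dummy target~$\checkmark$. A symbolic configuration $(p,\sigma,\varphi)$ consists
of a program, a substitution and a path condition, and $s\bullet\sigma$ is the
result of evaluating $\sigma$ in the state~$s$. We use the notions
of~\cite{deboer,voogd}, without requiring concrete paths to be unique.

\subsubsection{Correctness.}
Whenever there is a symbolic path
\begin{equation}\label{eq:sympath}
(p_0,\id,\top)\tr{l_1}_s(p_1,\sigma_1,\varphi_1)\tr{l_2}_s\cdots
\tr{l_n}_s(p_n,\sigma_n,\varphi_n)
\end{equation}
and $s\models\varphi_n$, there is a concrete path
\begin{equation}\label{eq:conpath}
(p_0,s)\tr{l_1}_c(p_1,s\bullet\sigma_1)\tr{l_2}_c\cdots
\tr{l_n}_c(p_n,s\bullet\sigma_n).
\end{equation}

\subsubsection{Completeness.}
Every finite concrete path has the form~\eqref{eq:conpath} for some symbolic
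path~\eqref{eq:sympath} whose path conditions all hold in $s$.

\medskip
Our results give a correct and complete symbolic semantics for
Example~\ref{ex:while} if either $\rhd$ or \texttt{atomic} is left out. Together
they can make symbolic execution impossible. As in the sampling extension
of~\cite{voogd}, let $\mathtt{sample}\ x$ move $y_0$ into $x$ and shift the input
variables $y_0,y_1,\dots$ by one place. Consider
\[
\mathtt{atomic}\,(\mathtt{while}\ (x=0)\ (\mathtt{sample}\ x))\ \rhd\ \mathtt{Skip}.
\]
This program steps to \texttt{Skip} exactly when $x$ and all inputs are zero. A
path condition mentions finitely many inputs, so none can justify the step.

\medskip\noindent
\textbf{Question:} \emph{Which combinations of rules are safe for symbolic
execution, whatever their guards and state updates?}

\medskip\noindent
In the example, a negative premise denies infinitely many candidate proofs at
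once, one for each number of loop iterations. We show that this is the only
obstacle, and that wherever it occurs, suitable guards and updates turn it into a
real failure.

\section{Preliminaries}\label{sec:prelim}
Let $\Prg$ be the set of \emph{programs}, the closed terms over a signature
$\Sigma$, and let $L$ be a set of labels. The \emph{data} consist of a set $\X$ of
variables, a first-order signature, and a nonempty structure $\V$ for that
signature. We write $\E Y$ for the expressions and $\B Y$ for the Boolean
expressions (quantifier-free formulas) over a set $Y$. By \emph{integer data} we
mean those of While: the integers, with all integer constants and
$+,-,*,<,=$.

Concrete states are maps $s\colon\X\to\V$, and symbolic states are maps
$\sigma\colon\X\to\E\X$. Let $\theta\colon Z\to\E Y$, and let $\rho$ be a
valuation or a substitution defined on $Y$. We put
$(\rho\bullet\theta)(z)=\rho(\theta(z))$. The substitution lemma
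(see~\cite[Lemma~1]{voogd}) says that $(\rho\bullet\theta)(e)=\rho(\theta(e))$
and, for a valuation $\rho$, that $\rho\bullet\theta\models b$ iff
$\rho\models\theta(b)$. In particular $\bullet$ is associative. We use these facts
freely.

A \emph{concrete model} is an $L$-labelled transition relation on
$\Prg\times\V^\X$. A \emph{symbolic model} is one on
$\Prg\times(\E\X)^\X\times\B\X$. A model is \emph{deterministic} if every
configuration has at most one outgoing transition, and \emph{finitely branching}
if every configuration has finitely many.

\section{Rule Format}\label{sec:format}
Rules contain program meta-variables and state meta-variables
$\ma_0,\ma_1,\dots$. As in~\cite{voogd}, $\ma_j(x)$ is a formal symbol for the
value of $x$ in $\ma_j$. Let $\X'$ be a primed copy of $\X$.

\begin{definition}[Pure Rule]\label{def:rule}
A \emph{pure rule} has the form
\[
\frac{\pi_1\quad\cdots\quad\pi_n\qquad\gamma}
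     {(t_0,\ma_0)\tr{l}(t_{n+1},u_{n+1})}
\]
where each premise $\pi_i$ is either \emph{positive},
$(t_i,u_i)\tr{l_i}(t_i',\ma_i)$, or \emph{negative}, $(t_i,u_i)\ntr{l_i}\chi_i$.
The $t_i$ and $t_i'$ are $\Sigma$-terms over program meta-variables. Let $Y_i$
consist of the symbols $\ma_0(x)$ and the symbols $\ma_j(x)$ with $j<i$ and
$\pi_j$ positive. We require that
\begin{itemize}
\item for $1\le i\le n+1$, each meta-variable of $t_i$ occurs in $t_0$ or in some
$t_j'$ with $j<i$, and $u_i$ is a map $\X\to\E Y_i$;
\item the \emph{trigger} $\gamma$ lies in $\B Y_{n+1}$, and each \emph{filter}
$\chi_i$ lies in $\B(Y_i+\X')$.
\end{itemize}
\end{definition}

A negative premise says that no $l_i$-transition of $(t_i,u_i)$ has an output that
satisfies $\chi_i$ when assigned to $\X'$. The usual negative premise has filter
$\top$, which we omit. From now on all rules are pure.

\begin{definition}[Specification and Variant]
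A \emph{specification} $\Xi$ consists of data and an indexed family of rules. A
\emph{variant} of $\Xi$ is obtained by choosing new data and, in each rule, a new
trigger, new filters and new maps $u_i$. A \emph{format} is a class of
specifications closed under variants.
\end{definition}

A variant neither adds nor removes rules or premises, and it keeps all program
terms and labels. Our conditions concern the proof trees that remain when the
data are ignored.

\begin{definition}[Outline]\label{def:outline}
\emph{Outlines} are defined inductively. Let $r$ be a rule as in
Definition~\ref{def:rule}, and let $\psi$ map its program meta-variables to
programs. For each positive $\pi_i$, let $d_i$ be an outline of
$\psi(t_i)\tr{l_i}\psi(t_i')$. Then $d=(r,\psi,(d_i)_i)$ is an outline of
$\psi(t_0)\tr{l}\psi(t_{n+1})$.

We write $D(p,l)$ for the set of outlines with source $p$ and label $l$. We write
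$d\succ e$ if some node of $d$ has a negative premise, with instantiated source
$q$ and label $l$, such that $e\in D(q,l)$.
\end{definition}

\begin{definition}[Tame and Finitary]\label{def:tame}
A specification is \emph{tame} if for every outline $d$ there are only finitely
many $e$ with $d\succ e$. It is \emph{finitary} if every program is the source of
only finitely many outlines and there is no infinite chain
$d_0\succ d_1\succ\cdots$.
\end{definition}

Variants have the same outlines, so both classes are formats. An outline has
finitely many negative premises, so finitary specifications are tame.

Both conditions can often be read off the rules. Call a rule \emph{structural} if
$t_1,\dots,t_n$ are proper subterms of $t_0$.

\begin{proposition}\label{prop:syntactic}
Let $L_0\subseteq L$ contain the labels of all negative premises of $\Xi$. Suppose
that the rules whose conclusion has a label in $L_0$ are structural, that their
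premises have labels in $L_0$, and that each program matches the source of only
finitely many of them. Then $\Xi$ is tame. If $L_0=L$, then $\Xi$ is finitary.
\end{proposition}

\begin{example}\label{ex:classes}
Every specification without negative premises is tame: take $L_0=\emptyset$.
Every symbolic SOS specification of~\cite{voogd} is finitary: use one label for
progress and one for termination, and take $L_0=L$. The language of
Example~\ref{ex:while} is tame without $\rhd$, tame without \texttt{atomic}, and
finitary without \texttt{atomic} and $\Downarrow$. The whole language is not tame.
\end{example}

\section{Concrete Semantics}\label{sec:concrete}
We interpret negative premises by the well-founded
semantics~\cite{vangelder,glabbeek}. An \emph{instance} of a rule assigns programs
to its program meta-variables, and concrete states to its state meta-variables,
so that the trigger holds.

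\begin{definition}[Concrete Semantics]
For a concrete model $M$, let $\Gamma(M)$ be the least concrete model closed under
those instances whose negative premises hold in $M$. The operator $\Gamma$ is
antitone. The \emph{intended concrete model} $K$, also written $\to_c$, is the
least fixed point of $\Gamma^2$. The specification is \emph{two-valued} if
$\Gamma(K)=K$. A \emph{stable model}~\cite{gl} is a fixed point of $\Gamma$.
\end{definition}

Every stable model $M$ satisfies $K\subseteq M\subseteq\Gamma(K)$, so in the
two-valued case $K$ is the only one. Without negative premises, $K$ is the set of
provable transitions. Correctness and completeness refer to $K$ unless we say
otherwise.

We now put the data back into an outline $d=(r,\psi,(d_i)_i)$. We define its
output $\out(d)\in(\E\X)^\X$, its trigger $\trig(d)\in\B\X$, and a finite set
$Q(d)$ of \emph{queries}, by recursion on $d$. Going through the premises from
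left to right, define $\theta\colon Y_{n+1}\to\E\X$ and symbolic states $\sigma_i$
by
\[
\theta(\ma_0(x))=x,\qquad \sigma_i=\theta\bullet u_i,\qquad
\theta(\ma_i(x))=(\sigma_i\bullet\out(d_i))(x)\quad(\pi_i\text{ positive}).
\]
Letting substitutions leave $\X'$ unchanged, put
\begin{align*}
\out(d)&=\theta\bullet u_{n+1},\qquad
\trig(d)=\theta(\gamma)\wedge\bigwedge_{\pi_i\text{ positive}}\sigma_i(\trig(d_i)),\\
Q(d)&=\{(\psi(t_i),l_i,\sigma_i,\theta(\chi_i))\mid\pi_i\text{ negative}\}\\
&\quad\cup\{(q,l,\sigma_i\bullet\tau,\sigma_i(\chi))\mid
\pi_i\text{ positive},\ (q,l,\tau,\chi)\in Q(d_i)\}.
\end{align*}
A query $(q,l,\tau,\chi)$ \emph{succeeds} at $s$ under $M$ if $M$ has no transition
$(q,s\bullet\tau)\tr{l}(q',s')$ with $(s,s')\models\chi$. The outline $d$
\emph{applies} at $s$ under $M$ if $s\models\trig(d)$ and all its queries succeed.
Let $\App_d(M)$ be the set of such states $s$. A family $A=(A_d)_d$ of sets of
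states describes the concrete model
\[
\rel A=\{(p,s)\tr{l}(p',s\bullet\out(d))\mid
d\text{ an outline of }p\tr{l}p',\ s\in A_d\}.
\]

\begin{lemma}[Outline Lemma]\label{lem:outline}
$\Gamma(M)=\rel{\App(M)}$ for every concrete model $M$.
\end{lemma}

\section{Symbolic Semantics}\label{sec:symbolic}
Let $\Xi$ be tame. Given a Boolean expression $\alpha_e$ for each outline $e$, put
\begin{equation}\label{eq:phi}
\Phi_d(\alpha)=\trig(d)\wedge
\bigwedge_{(q,l,\tau,\chi)\in Q(d)}\ \bigwedge_{e\in D(q,l)}
\neg\bigl(\tau(\alpha_e)\wedge\chi[\tau\bullet\out(e)]\bigr),
\end{equation}
where $\chi[\sigma]$ replaces each $x'$ by $\sigma(x)$ and the conjuncts are listed
in a fixed order. Tameness says precisely that these conjunctions are finite.
Define $\alpha^0_d=\bot$ and $\alpha^{n+1}_d=\Phi_d(\alpha^n)$. We identify a
Boolean expression with the set of states that satisfy it when writing
$\rel{\alpha^n}$.

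\begin{lemma}[Finite Stages]\label{lem:stages}
If $\Xi$ is tame, then $K=\bigcup_{n\ge1}\rel{\alpha^{2n}}$.
\end{lemma}

\begin{definition}[Symbolic Semantics]\label{def:symbolic}
The \emph{intended symbolic model} of a tame specification consists of the
transitions
\[
(p,\sigma,\varphi)\tr{l}_s
\bigl(p',\ \sigma\bullet\out(d),\ \varphi\wedge\sigma(\alpha^{2n}_d)\bigr)
\]
for all outlines $d$ of $p\tr{l}p'$ and all $n\ge1$.
\end{definition}

This definition is syntactic: it does not depend on the structure $\V$.

\begin{example}\label{ex:odd}
Over the integers, take one constant $g$ and the rule
\[
\frac{(g,\ma[x\mapsto\ma(x)-1])\nrightarrow\qquad\ma(x)>0}{(g,\ma)\to(g,\ma)}
\]
There is one outline $d$, and $d\succ d$. The specification is tame but not
finitary. The program $g$ can step exactly when $x$ is positive and odd.
Correspondingly, $\alpha_d^{2n}$ is equivalent to $x\in\{1,3,\dots,2n-1\}$.
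\end{example}

The next notion is that of~\cite{voogd}, with labels added.

\begin{definition}[Syncrete Bisimulation]
A relation $R$ on $\Prg$ is a \emph{syncrete bisimulation} between a concrete and a
symbolic model if the following hold for all $p\mathrel Rq$, all $\sigma$ and
$\varphi$, and all $s\models\varphi$.
\begin{itemize}
\item Each $(p,s\bullet\sigma)\tr{l}_c(p',s')$ is matched by some
$(q,\sigma,\varphi)\tr{l}_s(q',\sigma',\varphi')$ with $s'=s\bullet\sigma'$,
$s\models\varphi'$ and $p'\mathrel Rq'$.
\item Each $(q,\sigma,\varphi)\tr{l}_s(q',\sigma',\varphi')$ with
$s\models\varphi'$ is matched by some
$(p,s\bullet\sigma)\tr{l}_c(p',s\bullet\sigma')$ with $p'\mathrel Rq'$.
\end{itemize}
\end{definition}

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $\Xi$ be tame. Then the identity on $\Prg$ is a syncrete bisimulation between
its intended models, and the intended symbolic model is correct and complete. If
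$\Xi$ is finitary, this symbolic model is finitely branching.
\end{theorem}

On the specifications of~\cite{voogd}, our models are theirs, up to logical
equivalence of path conditions (Appendix~\ref{app:suff}). So
Theorem~\ref{thm:suff} contains their main theorem. The converse holds in a strong
form: the counterexamples have an unambiguous concrete semantics and use only the
data of While.

\begin{theorem}[Necessity]\label{thm:nec}
Let $\Xi$ be a specification.
\begin{enumerate}
\item If $\Xi$ is not tame, then it has a variant for which no symbolic model is
correct and complete. The variant has integer data and countably many variables,
it is two-valued, and its concrete model is deterministic.
\item If $\Xi$ is not finitary, then it has a variant for which no finitely
branching symbolic model is correct and complete. The variant has integer data
and at most four variables, its rules use only linear expressions, it is
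two-valued, and its concrete model is finitely branching.
\end{enumerate}
\end{theorem}

The difficulty is that the same rule may be used at many nodes of an outline, and
its single trigger cannot see the program. We let the state choose the outline. In
the first part the state stores a tree of rule names. In the main case of the
second part, a fraction $x/y$ spells out a route through nested negative premises.

\begin{corollary}[Largest Formats]\label{cor:largest}
A specification is tame iff each of its variants has a correct and complete
symbolic model. It is finitary iff each of its variants has a finitely branching
one. Both statements remain true if only two-valued variants are considered.
\end{corollary}

Thus the tame specifications form the largest format that guarantees correct and
complete symbolic execution. The finitary ones form the largest format that also
guarantees finite branching.

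\section{Extensions}\label{sec:extensions}
We add a criterion that takes the data into account, and determine how hard the
two formats are to recognize.

\paragraph{A fixed specification.}
A specification outside our formats may still have a symbolic semantics, because
its particular triggers make most outlines redundant. We can say exactly when a
finitely branching one exists if the data are given by a universal first-order
theory $\Th$, and the symbolic model must work over every model of~$\Th$.

Suppose that the rules of $\Xi$ have exactly one stable model $M_\V$ over each
$\V\models\Th$. For a set $F$ of outlines, let $A|_F$ be the family $A$ with $A_d$
replaced by $\emptyset$ for $d\notin F$. Call $\Xi$ \emph{bounded over $\Th$} if
there is a set $F$, containing finitely many outlines for each source program,
such that $M_\V=\rel{\App(M_\V)|_F}$ for all $\V\models\Th$.

\begin{theorem}\label{thm:fixed}
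Let $\X$ be finite and nonempty, let the data signature include equality, and let
$\Th$ be a universal theory. Suppose that $\Xi$ has exactly one stable model
$M_\V$ over each $\V\models\Th$. The following are equivalent:
\begin{enumerate}
\item some finitely branching symbolic model is correct and complete with respect
to $M_\V$ for every $\V\models\Th$;
\item $\Xi$ is bounded over $\Th$.
\end{enumerate}
In that case the symbolic model can be chosen so that the identity is a syncrete
bisimulation between it and every $M_\V$.
\end{theorem}

Boundedness says nothing about $\succ$, and it is automatic if each program has
finitely many outlines. In the setting of the theorem, such a specification
therefore has a finitely branching symbolic semantics merely because its meaning
is unique, even if its negative premises are circular. Uniqueness over the
integers alone is not enough: apply Theorem~\ref{thm:nec}(2) to
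Example~\ref{ex:odd}.

\paragraph{Recognizing the formats.}
Proposition~\ref{prop:syntactic} cannot be sharpened to a decidable, or even
semi-decidable, test that accepts exactly the safe specifications.

\begin{proposition}\label{prop:complexity}
For specifications with finitely many operators, labels and rules, both tameness
and being finitary are $\Pi^0_3$-complete.
\end{proposition}

\section{Related Work}\label{sec:related}
Voogd et al.~\cite{voogd} are the closest source. We take from them the treatment
of states as meta-variables and the notion of syncrete bisimulation. We remove
their requirements of determinism, complementary triggers and GSOS-shaped
premises, and prove a converse.

Lucanu, Rusu and Arusoaie~\cite{lucanu} derive symbolic execution from rewrite
rules, which may be nondeterministic. Gillian~\cite{gillian} is parametric in a
memory model. These works prove that particular constructions are sound, whereas
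Corollary~\ref{cor:largest} determines for which rules any construction can work.
Within SOS, negative premises with lookahead are due to Groote~\cite{groote}, and
rules with data were studied by Mousavi, Reniers and Groote~\cite{mousavi}.
Formats for bounded nondeterminism~\cite{fokkinkvu,aceto} give sufficient
conditions for the concrete model to be finitely branching. By
Theorem~\ref{thm:nec}(2), that property does not imply finite symbolic branching.

The sufficiency argument draws on logic programming. Outlines correspond to the
proof schemes used by Marek and Remmel~\cite{marek}, and
Lemma~\ref{lem:outline} is a stateful version of their description of the
Gelfond--Lifschitz operator; see also Dung and Kanchanasut~\cite{dung}. Marek and
Remmel relate continuity of that operator to each atom having finitely many
minimal supports, a propositional relative of tameness. Describing finite stages
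of a three-valued fixed point by formulas is an idea of Kunen~\cite{kunen}. It
underlies constructive negation for constraint logic
programs~\cite{stuckey,fages}, which is complete for the three-valued completion.
Drabent and Ma{\l}uszy\'nski~\cite{drabent} treat constraints under the
well-founded semantics and give sufficient conditions for completeness. We know of
no counterpart of Theorem~\ref{thm:nec} in this literature.

Theorem~\ref{thm:fixed} belongs to a family of results that link boundedness to
definability, proved by Barwise and Moschovakis~\cite{barwise} for positive
inductions and by Zhou and Zhang~\cite{zhou} for normal logic programs. Symbolic
execution needs explicit quantifier-free definitions of the transitions of
infinitely many programs. We obtain them from uniqueness, by a quantifier-free
form of Beth's definability theorem~\cite{beth}. Undecidability results for other
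properties of SOS specifications are given by Klin and Nachy{\l}a~\cite{klin}.

\section{Discussion}
Three points delimit the results.
\begin{itemize}
\item Theorem~\ref{thm:nec} is about formats, which leave the data free. It does
not say that every specification that is not tame lacks a symbolic semantics.
Theorem~\ref{thm:fixed} treats individual specifications, under its own
hypotheses.
\item Over the integers, the infinitely many variables in
Theorem~\ref{thm:nec}(1) cannot be avoided. With finitely many, a path condition
can fix the whole state, so a symbolic model can simply list all concrete
transitions. Finite branching rules out such listings, and part~(2) covers this
case.
\item To run Definition~\ref{def:symbolic} one must compute the finite sets
$D(q,l)$ in~\eqref{eq:phi}. Under the hypotheses of
Proposition~\ref{prop:syntactic} this is a recursion on $q$, provided the rules
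matching a program can be computed. We do not claim computability for all tame
specifications, nor that bisimilarity is a congruence for them.
\end{itemize}

\section{Conclusion}
For pure rules under the well-founded semantics, correct and complete symbolic
execution is available for all choices of data exactly when each negative premise
in an outline denies finitely many outlines. Nondeterminism, lookahead and
recursion are no obstacle in themselves. A finitely branching symbolic semantics is
available for all choices of data exactly when each program has finitely many
outlines and negative dependencies are well-founded.

We have not treated rules with unbound meta-variables, such as a statement that
assigns an arbitrary value. Under negation these introduce quantifiers, and it
remains open which formats are largest in that setting.

\appendix
\section{Proofs}
Positions in an outline have \emph{addresses} in $\N^*$. The root has the empty
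address $\varepsilon$, and the $i$-th premise of the node at $w$ has address $wi$.
If that premise is positive, $wi$ is also the address of the root of its
sub-outline. If it is negative, no node has an address beginning with $wi$.

\begin{lemma}\label{lem:determined}
If two outlines have the same source, and use the same rule at every address that
is a node of both, then they are equal.
\end{lemma}
\begin{proof}
We use induction on the first outline. The root rules agree, and the two
assignments agree on the meta-variables of $t_0$. Suppose they also agree on those
of $t_j'$ for all positive $\pi_j$ with $j<i$. By purity, $\pi_i$ has the same
instantiated source in both. If $\pi_i$ is positive, its two sub-outlines are equal
by the induction hypothesis. They then have the same target, so the assignments
agree on $t_i'$. By purity again, this exhausts the meta-variables of the rule.
\qed
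\end{proof}

\subsection{Proof of Proposition~\ref{prop:syntactic}}
We show by induction on $p$ that $p$ is the source of finitely many outlines with a
label in $L_0$. There are finitely many choices for the root rule. For each choice,
the premise sources are proper subprograms of $p$, and the premise labels are in
$L_0$. So there are finitely many choices for the sub-outlines. By purity, $p$, the
rule and the sub-outlines determine $\psi$.

Negative premises have labels in $L_0$, so $\Xi$ is tame. If $L_0=L$, every program
has finitely many outlines, and $d\succ e$ implies that the source of $e$ is a
proper subprogram of the source of $d$. So $\Xi$ is finitary. \qed

\subsection{Proof of Lemma~\ref{lem:outline}}
Fix $d=(r,\psi,(d_i)_i)$ and a state $s$, and let $\theta,\sigma_i$ be as in
Section~\ref{sec:concrete}. The valuation $\rho=s\bullet\theta$ assigns $s$ to
$\ma_0$, and $s\bullet\sigma_i\bullet\out(d_i)$ to $\ma_i$ for positive $\pi_i$.
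Under $\rho$, premise $\pi_i$ has input $s\bullet\sigma_i$, and the conclusion has
output $s\bullet\out(d)$. By the substitution lemma, $d$ applies at $s$ under $M$
iff
\begin{quote}
($*$) $\rho\models\gamma$, the negative premises of $r$ hold in $M$ under
$(\psi,\rho)$, and each $d_i$ applies at $s\bullet\sigma_i$ under $M$.
\end{quote}

We prove $\rel{\App(M)}\subseteq\Gamma(M)$ by induction on $d$. If ($*$) holds, the
positive premises of the instance $(\psi,\rho)$ lie in $\Gamma(M)$ by the induction
hypothesis. Hence so does its conclusion.

For the other inclusion, take an instance $(\psi,\rho')$ of a rule $r$ whose
negative premises hold in $M$ and whose positive premises lie in $\rel{\App(M)}$.
Choose outlines $d_i$ that witness the latter. Put $d=(r,\psi,(d_i)_i)$, and let
$s$ be the state assigned to $\ma_0$. If $\rho'$ agrees with $s\bullet\theta$ on
$Y_i$, then $\pi_i$ has input $s\bullet\sigma_i$. If $\pi_i$ is positive, its output
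is then $s\bullet\sigma_i\bullet\out(d_i)$, so the two valuations agree on
$Y_{i+1}$. Thus $\rho'=s\bullet\theta$, condition ($*$) holds, and the conclusion
lies in $\rel{\App(M)}$. Since $\Gamma(M)$ is the least model closed under these
instances, $\Gamma(M)\subseteq\rel{\App(M)}$. \qed

\subsection{Proof of Lemma~\ref{lem:stages}}
The $l$-transitions of $\rel\alpha$ from $(q,s\bullet\tau)$ come from the outlines
$e\in D(q,l)$ with $s\models\tau(\alpha_e)$, and have outputs
$s\bullet\tau\bullet\out(e)$. Therefore
\begin{equation}\label{eq:phisem}
s\models\Phi_d(\alpha)\iff s\in\App_d(\rel\alpha).
\end{equation}
Put $M_n=\Gamma^n(\emptyset)$. By~\eqref{eq:phisem} and Lemma~\ref{lem:outline},
$M_n=\rel{\alpha^n}$. Since $\Gamma^2$ is monotone, the $M_{2n}$ form an increasing
chain whose union $K'$ is contained in $K$. By the Knaster--Tarski theorem it
remains to show $\Gamma^2(K')\subseteq K'$.

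Take a transition of $\Gamma^2(K')$, given by an outline $d$ and a state
$s\in\App_d(\Gamma(K'))$. Consider a query $(q,l,\tau,\chi)\in Q(d)$ and an outline
$e\in D(q,l)$ with $s\models\chi[\tau\bullet\out(e)]$. The query succeeds under
$\Gamma(K')$, so $e$ does not apply at $s\bullet\tau$ under $K'$. Either $\trig(e)$
fails there, or one transition of $K'$ defeats a query of $e$. In both cases, $e$
does not apply at $s\bullet\tau$ under $M_{2n}$ for all large $n$.

By tameness there are finitely many such pairs of a query and an outline, so one
$n$ works for all. Then all queries of $d$ succeed at $s$ under $\Gamma(M_{2n})$,
and the given transition lies in $M_{2n+2}\subseteq K'$. \qed

\subsection{Proof of Theorem~\ref{thm:suff}}\label{app:suff}
Let $s\models\varphi$. By Lemma~\ref{lem:stages},
$(p,s\bullet\sigma)\tr{l}_c(p',s')$ holds iff there are an outline $d$ of
$p\tr{l}p'$ and some $n\ge1$ with $s\bullet\sigma\models\alpha_d^{2n}$ and
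$s'=s\bullet\sigma\bullet\out(d)$. These two conditions are equivalent to
\[
s\models\varphi\wedge\sigma(\alpha_d^{2n})\quad\text{and}\quad
s'=s\bullet(\sigma\bullet\out(d)).
\]
By Definition~\ref{def:symbolic}, the two directions of this equivalence are the
two clauses of syncrete bisimulation. Each path condition on a symbolic path
implies the earlier ones, so correctness and completeness follow by induction on
the length of the path.

Let $\Xi$ be finitary. By K\"onig's lemma, the $\succ$-chains starting at $d$ have a
maximal length $h(d)$. The expression $\Phi_d(\alpha)$ mentions $\alpha_e$ only when
$d\succ e$. By induction on $h(d)$, the expressions $\alpha^n_d$ with $n>h(d)$ are
therefore syntactically equal. Each outline thus contributes finitely many
transitions from a configuration, and each program has finitely many outlines.
\qed

\paragraph{Comparison with symbolic SOS.}
For a specification of~\cite{voogd} there are no negative premises. So $K$ is the
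relation generated by the rules, and $\alpha_d^n=\trig(d)$ for $n\ge1$. An outline
$d$ of $\mathtt f(p_1,\dots,p_m)$ consists of outlines $d_i$ of the $p_i$ and one of
the two rules that fit their labels. If that rule has trigger $b$, read in the
input state, then
\[
\varphi\wedge\sigma(\trig(d))\ \equiv\
\varphi\wedge\sigma(b)\wedge\bigwedge_i\bigl(\varphi\wedge\sigma(\trig(d_i))\bigr).
\]
Moreover $\sigma\bullet\out(d)$ is the output of the rule with $\sigma$ substituted
for $\ma_0$ and $\sigma\bullet\out(d_i)$ for $\ma_i$. This is the recursion
of~\cite[Definition~7]{voogd}.

\subsection{Proof of Theorem~\ref{thm:nec}}
We say that $(p,l)$ is \emph{enabled} at $s$ if $(p,s)$ has an $l$-transition in
$K$. Correctness and completeness for paths of length one give the following.

\begin{lemma}\label{lem:onestep}
If there is a correct and complete symbolic model, then the set of states at which
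$(p,l)$ is enabled is a union of sets defined by Boolean expressions. If the model
is also finitely branching, this set is defined by one Boolean expression, and the
number of transitions of $(p,s)$ is bounded independently of $s$.
\end{lemma}
\begin{proof}
The transitions of $(p,s)$ are exactly the $(p,s)\tr{l}_c(p',s\bullet\sigma)$ with
$(p,\id,\top)\tr{l}_s(p',\sigma,\varphi)$ and $s\models\varphi$. \qed
\end{proof}

A counter will keep our variants two-valued.

\begin{lemma}\label{lem:counter}
Let a specification have integer data and a variable $k$. Suppose that
$s\models\trig(d)$ always implies $s(k)>0$ and $(s\bullet\tau)(k)<s(k)$ for all
$(q,l,\tau,\chi)\in Q(d)$. Then the specification is two-valued.
\end{lemma}
\begin{proof}
We show that $K$ and $\Gamma(K)$ agree on transitions whose input has $k\le n$, for
all $n\ge0$. Both lie in the image of $\Gamma$, so by Lemma~\ref{lem:outline} neither
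has such a transition for $n=0$. By the same lemma, if two models agree for
$k\le n$, their images under $\Gamma$ agree for $k\le n+1$. Since $\Gamma$ swaps $K$
and $\Gamma(K)$, the claim follows by induction. \qed
\end{proof}

Each construction below selects countably many outlines and numbers the rules that
occur in them, without repetition. Every other rule gets the trigger $\bot$ and
copies $\ma_0$ in all its maps $u_i$. All filters are $\top$. In a rule, a bare
variable $x$ stands for $\ma_0(x)$. Each variant will satisfy
Lemma~\ref{lem:counter}, so that $K=\rel{\App(K)}$; ``applies'' and ``succeeds''
always refer to $K$. A state is \emph{dead} if it satisfies no trigger. A query with
a dead input succeeds.

\subsubsection{Part 1.}
Since $\Xi$ is not tame, some outline $d\in D(p,l)$ has a negative premise, at an
address $v$, whose source $q$ and label $l'$ have $D(q,l')$ infinite. Select $d$ and
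a countably infinite subset of $D(q,l')$, and number their rules $r_0,r_1,\dots$.

The variables are $k$ and $y_{w,j}$ for $w\in\N^*$ and $j\in\N$. A state
\emph{names $r_j$ at $w$} if it satisfies
$y_{w,j}\ne0\wedge\bigwedge_{i<j}y_{w,i}=0$. It names at most one rule at each
address. The rule $r_j$ is changed as follows.
\begin{itemize}
\item The trigger says that $k>0$ and that $\ma_0$ names $r_j$ at $\varepsilon$.
\item The input of premise $\pi_i$ sends each $y_{w,m}$ to $y_{iw,m}$. It sends $k$
to $k$ if $\pi_i$ is positive, and to $k-1$ if $\pi_i$ is negative.
\item The output is $\ma_0$.
\end{itemize}
Then $s\models\trig(e)$ iff $s(k)>0$ and, at the address of each node of $e$, the
state $s$ names the rule of that node. Lemma~\ref{lem:counter} shows that the
variant is two-valued. By Lemma~\ref{lem:determined}, a state satisfies the trigger
of at most one outline with a given source, so $K$ is deterministic.

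Let $Z=\{0,1\}^{\N^*\times\N}$ with the product topology, which is compact. For
$z\in Z$, define a state $s_z$ as follows. Put $k=2$ and $y_{vw,j}=z(w,j)$ for all
$w,j$. Put $y_{w,j}=1$ if $d$ has a node with rule $r_j$ at $w$. Set all other
variables to $0$. These clauses do not conflict, as no node address begins with $v$.

We have $s_z\models\trig(d)$. The state $s_z$ names no rule at the address of any
other negative premise of $d$, so these premises get dead inputs. The premise at $v$
gets the input $z$ extended by $k=1$. At that state, an outline $e\in D(q,l')$
applies iff its trigger holds, because all its queries have $k=0$. Let $C_e$ be the
set of $z$ for which this is so, and let $C=\bigcup_eC_e$. Then
\[
(p,l)\text{ is enabled at }s_z\iff z\notin C .
\]
The sets $C_e$ are open and pairwise disjoint, and $C_e$ is nonempty for each of
the infinitely many selected $e$. So $C$ is not compact, and hence not closed.
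Choose $z\notin C$ in the closure of $C$.

Suppose there is a correct and complete symbolic model. By
Lemma~\ref{lem:onestep}, some Boolean expression $\varphi$ holds at $s_z$ and holds
only where $(p,l)$ is enabled. It mentions finitely many variables, so it holds at
$s_{z'}$ for all $z'$ in a neighbourhood of $z$. This neighbourhood meets $C$, a
contradiction.

\subsubsection{Part 2, first case.}
Suppose some program $p$ is the source of infinitely many outlines. Select a
countably infinite set of them and number their rules $r_1,r_2,\dots$. Use a single
variable $k$. Give $r_j$ the trigger $k\ge j$, the input $k-1$ for positive premises,
the input $0$ for negative premises, and the output
$j+\sum_{\pi_i\text{ positive}}\ma_i(k)$.

Lemma~\ref{lem:counter} applies, and all queries have dead inputs. So an outline
applies at $k=N$ iff all its rules are numbered and $N-h\ge j$ for each node at depth
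$h$ with rule $r_j$. Its output is its \emph{weight}, the sum of the rule numbers at
its nodes.

By Lemma~\ref{lem:determined}, only finitely many outlines with a given source obey
given bounds on depth and rule numbers. Hence $K$ is finitely branching. For the
same reason, the selected outlines have infinitely many different weights. Each of
them applies for all large $N$, so the number of transitions of $(p,N)$ is unbounded.
By Lemma~\ref{lem:onestep}, no finitely branching symbolic model is correct and
complete.

\subsubsection{Part 2, second case.}
Otherwise every program has finitely many outlines, so every variant has a finitely
branching concrete model. As $\Xi$ is not finitary, there is a chain
$d_0\succ d_1\succ\cdots$, with $d_m\in D(p_m,l_m)$ say. For each $m$, \emph{mark} one
negative premise of $d_m$ with source $p_{m+1}$ and label $l_{m+1}$. Number the rules
in the chain $r_0,r_1,\dots$, and give $r_j$ the binary \emph{code} $0^j1$.

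The variables are $x,y,f,k$, and we write states as tuples in this order. For a
binary word $w$ with numerical value $[w]$, define the linear expression
\[
\pop_w(\xi)=2^{|w|}\,\xi-[w]\,y ,
\]
and say that $\xi$ \emph{starts with} $w$ if $0\le\pop_w(\xi)<y$. For $y>0$, this
means that $\xi/y\in[0,1)$ and that its binary expansion (the one not ending in
$1^\omega$) begins with $w$. In that case $\pop_w$ removes this prefix. For $y>0$ we
also have the following facts: $\pop_{vw}=\pop_w\circ\pop_v$; a number starts with at
most one code; the number $0$ starts with no code; and $\xi\ge y$ implies
$\pop_w(\xi)\ge y$.

A rule with code $c$ and $n$ premises gets the trigger
\[
k>0\ \wedge\ \bigl(x\text{ starts with }c\ \vee\ (f=0\wedge x\ge y)\bigr).
\]
Put $\xi_0=\pop_c(x)$, and treat the premises in order.
\begin{itemize}
\item A positive $\pi_i$ has input $(\xi_{i-1},y,0,k)$, and we put $\xi_i=\ma_i(x)$.
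\item A negative $\pi_i$ has input $(\pop_1(\xi_{i-1}),y,1,k-1)$, and we put
$\xi_i=\pop_0(\xi_{i-1})$.
\end{itemize}
The output is $(\xi_n,y,0,k)$. All expressions are linear, and
Lemma~\ref{lem:counter} applies. If $y>0$, a state with $f=1$ and $x\notin[0,y)$ is
dead, and so is a state with $x=0$.

These rules thread one \emph{current value}, initially $x$, through the depth-first,
left-to-right traversal of an outline. On entering a node with code $c$, its trigger
is tested on the current value, and then $\pop_c$ is applied. A negative premise
receives $\pop_1$ of the current value, and then $\pop_0$ is applied.

Let $w_m$ be the word obtained by traversing $d_m$ up to its marked premise, writing
the code of each node entered, $0$ for each unmarked negative premise passed, and $1$
for the marked premise.

\medskip\noindent\emph{Claim.}
Let $y,k>0$ and let $x$ start with $w_m$. Then $(p_m,l_m)$ is enabled at $(x,y,f,k)$
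iff $(p_{m+1},l_{m+1})$ is not enabled at $(\pop_{w_m}(x),y,1,k-1)$.

\medskip
To prove the claim, first traverse $d_m$. Until the marked premise, the current value
$\xi$ starts with the unread part of $w_m$. So the trigger of each node entered holds.
At an unmarked negative premise, $\xi$ starts with $0$, so the premise receives
$2\xi-y<0$ and its input is dead. At the marked premise, $\xi$ starts with $1$. That
premise receives $\pop_{w_m}(x)$, and the current value becomes $2\xi\ge y$. It stays
at least $y$ from then on. Every node entered later has $f=0$, so its trigger holds.
Every later negative premise receives a value at least $y$ together with $f=1$, so its
input is dead. Thus $d_m$ applies iff its marked query succeeds. This proves the
implication from right to left.

Conversely, let $e$ be any outline with source $p_m$ that applies at $(x,y,f,k)$.
Traverse $e$ and $d_m$ together. By induction along the traversal, up to the marked
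premise they have the same rules, the same current values, and the same values for all
program meta-variables bound so far. Indeed, on entering a node the current value lies
in $[0,y)$ and starts with the code of the rule used by $d_m$, so no other rule has a
true trigger. By purity, the source of each premise and the target of each completed
node are determined by the meta-variables already bound. Hence $e$ has a negative
premise with the same source, label and input as the marked one. Since $e$ applies, the
marked query succeeds. This proves the claim.

\medskip
For $n\ge1$, let $\lambda_n$ be the rational number with binary expansion
$0.w_0w_1\cdots w_{n-1}$. Each $w_m$ ends in $1$, so
$\lambda_1<\lambda_2<\cdots<1$. Let $y$ be a positive multiple of
$2^{|w_0\cdots w_{n-1}|}$; in particular $y\ge n$. Starting from $(\lambda_ny,y,0,y)$,
we can apply the claim $n$ times, and we arrive at a state with $x=0$, which is dead.
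Therefore
\begin{equation}\label{eq:parity}
(p_0,l_0)\text{ is enabled at }(\lambda_ny,y,0,y)\iff n\text{ is odd.}
\end{equation}

Suppose a finitely branching symbolic model is correct and complete. By
Lemma~\ref{lem:onestep}, one Boolean expression defines where $(p_0,l_0)$ is enabled.
After substituting $f=0$ and $k=y$, its truth value depends only on the signs of
finitely many nonzero polynomials $P(x,y)$. Let $P^*$ be the homogeneous part of $P$ of
highest degree. Then $P^*(\lambda,1)$ is a nonzero polynomial in $\lambda$. Whenever
$P^*(\lambda,1)\ne0$, the value $P(\lambda y,y)$ has the sign of $P^*(\lambda,1)$ for all
large $y$.

The polynomials $P^*(\lambda,1)$ have finitely many roots, and the $\lambda_n$ increase
strictly. So some interval $[\lambda_n,\lambda_{n+1}]$ contains no root. For large $y$,
the expression then has the same truth value at $(\lambda_ny,y,0,y)$ and at
$(\lambda_{n+1}y,y,0,y)$. Taking $y$ to be a multiple of $2^{|w_0\cdots w_n|}$
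contradicts~\eqref{eq:parity}. \qed

\medskip
Corollary~\ref{cor:largest} follows from Theorems~\ref{thm:suff} and~\ref{thm:nec},
because variants of tame specifications are tame and variants of finitary ones are
finitary.

\subsection{Proof of Theorem~\ref{thm:fixed}}
For symbolic states, $\sigma\doteq\tau$ denotes the Boolean expression
$\bigwedge_{x\in\X}\sigma(x)=\tau(x)$. When using the compactness theorem we treat the
variables in $\X$ as constants.

\paragraph{(1) implies (2).}
For each program $q$ and label $l$, let $S(q,l)$ be the finite set of triples
$(q',\sigma,\varphi)$ with $(q,\id,\top)\tr{l}_s(q',\sigma,\varphi)$. As in
Lemma~\ref{lem:onestep}, these describe the $l$-transitions of $q$ in every $M_\V$. So,
for every $\V\models\Th$, the set $\App_d(M_\V)$ is defined by
\[
\beta_d=\trig(d)\wedge\bigwedge_{(q,l,\tau,\chi)\in Q(d)}\
\bigwedge_{(q',\sigma,\varphi)\in S(q,l)}
\neg\bigl(\tau(\varphi)\wedge\chi[\tau\bullet\sigma]\bigr).
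\]
Let $(p',\sigma,\varphi)\in S(p,l)$. Correctness, stability and
Lemma~\ref{lem:outline} show that
\[
\Th\cup\{\varphi\}\cup
\{\neg(\beta_d\wedge\out(d)\doteq\sigma)\mid d\text{ an outline of }p\tr{l}p'\}
\]
is unsatisfiable. By compactness, finitely many outlines $d$ already make it so. Put
them into $F$, and do this for every symbolic transition from every $(p,\id,\top)$.
Then $F$ has finitely many outlines for each source. By completeness, every transition
of $M_\V$ lies in $\rel{\App(M_\V)|_F}$. The reverse inclusion holds by stability.

\paragraph{(2) implies (1).}
Let $F$ witness boundedness. For each outline $d$, add a predicate symbol $A_d$ of arity
$|\X|$, and write $A_d$ also for its application to the variables in $\X$. Define
$\Phi^F_d$ as in~\eqref{eq:phi}, with $D(q,l)\cap F$ in place of $D(q,l)$. Let $F_d$ be
the finite set of outlines in $F$ with the same source, label and target as $d$. Let
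$\Theta$ consist of $\Th$ and the universal closures, for all $d$, of
\begin{equation}\label{eq:axioms}
A_d\leftrightarrow\Phi^F_d(A),\qquad\qquad
A_d\to\bigvee_{e\in F_d}\bigl(A_e\wedge\out(e)\doteq\out(d)\bigr).
\end{equation}
This is a universal theory. As in~\eqref{eq:phisem}, the axioms on the left say that
$A=\App(\rel{A|_F})$. Those on the right say that $\rel A=\rel{A|_F}$.

Every $\V\models\Th$ has exactly one expansion to a model of $\Theta$, namely
$A=\App(M_\V)$. This family satisfies the axioms because $\rel A=M_\V=\rel{A|_F}$, by
stability and boundedness. Conversely, let $A$ satisfy the axioms and put $M=\rel A$.
Then $A=\App(M)$, so $\Gamma(M)=M$ by Lemma~\ref{lem:outline}. Uniqueness of the stable
model gives $M=M_\V$, and hence $A=\App(M_\V)$.

Next, let $s$ and $s'$ be states in two models of $\Theta$ that satisfy the same
expressions in $\B\X$. The substructures generated by the values of $s$ and of $s'$ are
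isomorphic in the data signature, by a map sending $s$ to $s'$. Both are models of
$\Theta$, since $\Theta$ is universal. Expansions are unique, so the isomorphism
preserves every $A_d$. Thus $A_d$ holds at $s$ iff it holds at $s'$.

Fix $d$, and let $\Delta$ be the set of $b\in\B\X$ with $\Theta\models b\to A_d$. If $A_d$
holds at a state $s$ in a model of $\Theta$, then by the previous paragraph $\Theta$ and
the Boolean expressions true at $s$ entail $A_d$. By compactness, $s$ satisfies a member
of $\Delta$. So $\Theta\cup\{A_d\}\cup\{\neg b\mid b\in\Delta\}$ is unsatisfiable. By
compactness again, $A_d$ is equivalent modulo $\Theta$ to a finite disjunction $\beta_d$
of members of $\Delta$. Hence $\beta_d$ defines $\App_d(M_\V)$ for every $\V\models\Th$.

Define a symbolic model by
\[
(p,\sigma,\varphi)\tr{l}_s\bigl(p',\sigma\bullet\out(d),\varphi\wedge\sigma(\beta_d)\bigr)
\]
for all outlines $d\in F$ of $p\tr{l}p'$. It is finitely branching. Since
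$M_\V=\rel{\beta|_F}$, the first paragraph of Appendix~\ref{app:suff} applies with
$\beta_d$ in place of $\alpha_d^{2n}$. It shows that the identity is a syncrete
bisimulation, and that the model is correct and complete. \qed

\subsection{Proof of Proposition~\ref{prop:complexity}}
For a finite specification, the set of outlines and the relation $\succ$ are decidable.
Finiteness of a decidable set is a $\Sigma^0_2$ property. So tameness is $\Pi^0_3$, and so
is the statement that every program has finitely many outlines. Given the latter,
K\"onig's lemma shows that there is no infinite chain iff for every $d$ there is an $n$
such that no chain of length $n$ starts at $d$. This is also $\Pi^0_3$.

For hardness we use that $\{i\mid W_i\text{ is finite}\}$ is $\Sigma^0_2$-complete, where
$W_i$ is the $i$-th recursively enumerable set~\cite{soare}. The set $W_i$ is finite iff
its enumeration produces a new element at only finitely many stages. So for every
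$\Pi^0_3$ set $H$ there is a decidable relation $R$ such that $i\in H$ iff
$\{n\mid R(i,m,n)\}$ is finite for all $m$.

From $i$, compute a deterministic counter machine~\cite{minsky} that halts on counters
$(m,n,0,\dots,0)$ iff $R(i,m,n)$. Use a constant $0$ and a unary operator $S$ for
numerals, and one operator for each control state, taking the counters as arguments.
There is one label, all targets are $0$, and the data are irrelevant. We write
$t\Leftarrow t_1,\dots,t_n$ for the rule with source $t$ and positive premises with
sources $t_1,\dots,t_n$.

For each machine step, take the rule whose source is the configuration before the step
and whose only premise is the configuration after it. Zero tests use the patterns $0$ and
$S(\mx)$. The halting state has an axiom. Each configuration term then has at most one
outline, and a term with numeral arguments has one iff the machine halts from it. With
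$q_0$ the initial control state, add
\begin{gather*}
\mathtt{nat}(0)\Leftarrow{},\qquad
\mathtt{nat}(S(\mx))\Leftarrow\mathtt{nat}(\mx),\qquad
\mathtt{find}(\mx,\my)\Leftarrow\mathtt{find}(\mx,S(\my)),\\
\mathtt{find}(\mx,\my)\Leftarrow\mathtt{nat}(\mx),\ \mathtt{nat}(\my),\
q_0(\mx,\my,0,\dots,0),
\end{gather*}
and a rule for $\mathtt{test}(\mx)$ whose only premise is negative, with source
$\mathtt{find}(\mx,0)$.

For numerals $m$ and $n$, the outlines of $\mathtt{find}(m,n)$ correspond bijectively to
the $n'\ge n$ with $R(i,m,n')$. On other arguments $\mathtt{find}$ has no outline, and
every other program has at most one. Only the outlines of $\mathtt{test}$ contain negative
premises, so there is no chain $d_0\succ d_1\succ d_2$. Hence the specification is
finitary if $i\in H$, and not tame if $i\notin H$. Since finitary specifications are tame,
both properties are $\Pi^0_3$-hard. \qed

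\end{document}
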